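# SELFDUAL NONDIFFERENTIABLE PROGRAMS AND THE INDEPENDENCE OF $\ell_p$ NORMS

Claude

*Autonomous unpublished manuscript*

Necessary and sufficient conditions are obtained for the selfduality of a symmetric dual pair built from a differentiable kernel and finitely many terms $\|Mx\|_p$. They rest on an independence theorem: on a region where they are analytic, pairwise nonproportional terms with $1<p<\infty$ and $\operatorname{rank}M\ge2$ are linearly independent, even over the polynomials. Once proportional terms are merged, selfduality forces such terms to match one by one, except when the exponent is an odd integer, where this can fail. The $L_p$ pair of Chandra and Husain is never selfdual if $1<p<\infty$, $p\ne2$, and one of its matrices has rank at least two.

## 1. Introduction

Dantzig, Eisenberg and Cottle [4] formulated symmetric dual nonlinear programs, and Mond and Cottle [8] showed that a skew symmetric kernel makes them selfdual. Chandra and Husain [2] added the terms $(x^TBx)^{1/2}$ and $(y^TCy)^{1/2}$, and proved selfduality when the kernel is skew symmetric and $B=C$. Following Mond and Schechter [9], they also proposed a pair containing $\|Mx\|_p$ and $\|Ny\|_q$, with $p$ and $q$ conjugate, and indicated that their arguments carry over to it. General support functions were admitted later in [10]. The selfduality theorems we know of in this line give sufficient conditions, with the same term in both programs. The $L_p$ pair raises a different question: *can two programs that carry different norms be selfdual?*

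This comes down to deciding when two sums of norms differ by a linear function on the positive orthant. The closest results known to us compare single norms on the whole space. For $p$ not an even integer, an $L_p$ norm determines its symmetric representing measure; see Neyman [11]. Lyubich and Vaserstein [6] showed that, for distinct finite exponents and $n\ge2$, an isometric embedding of $\ell_q^n$ in $\ell_p^m$ requires $q=2$ and $p$ even. In contrast, Koldobsky [5] found non-Euclidean spaces that embed isometrically in both $L_p$ and $L_q$ with $p<2<q$. On an orthant, norms cannot be distinguished by their smoothness, since both may be analytic there, and in a sum the singularities of different terms might cancel.

In this paper we prove the independence theorem stated above, for arbitrary exponents in $(1,\infty)$ and on arbitrarily small open sets (Theorem 1). We then determine when two such terms can agree locally (Theorem 2) and deduce the criterion for selfduality (Theorem 3). For integer exponents, Theorem 1 is a routine analogue of the independence of radicals [1]. The difficulty lies with the other exponents, for which one radical is nested inside another. The use of a shortest relation and of monodromy is classical, and our Wronskian estimate is in the spirit of Mason [7].

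## 2. Notations and statement of the problems

Let $R^n_+$ be the nonnegative orthant, and let $K$ be real valued and differentiable on an open set containing $R^n_+\times R^n_+$. Its partial gradients are $\nabla_1K$ and $\nabla_2K$. It is *skew symmetric* if $K(x,y)=-K(y,x)$ for $x,y\ge0$. The exponent conjugate to $p$ is written $p^*$.

A *term* is a function $\|Mx\|_p$ on $R^n$, where $M$ is a real matrix and $1\le p\le\infty$. It is *curved* if $1<p<\infty$ and $\operatorname{rank}M\ge2$. All other terms are piecewise linear. A curved term is *odd* if $p$ is an odd integer.

Given finitely many curved terms, remove from $R^n$ the hyperplanes orthogonal to the nonzero rows of their matrices. The remaining components are the *cells*. They are open convex cones, on which the given terms are positive and analytic.

Consider two finite sums of terms,
$$\Phi(x)=\sum_j\|M_jx\|_{p_j},\qquad \Psi(y)=\sum_k\|N_ky\|_{q_k}.$$
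Within each sum, curved terms that are proportional on $R^n$ are merged into one. The sums of the terms that are not curved are denoted by $\Phi_0$ and $\Psi_0$. The programs to be studied are as follows.

**Primal (P):**
$$\text{Minimize}\quad F(x,y)=K(x,y)-y^T\nabla_2K(x,y)+\Phi(x)$$
$$\text{subject to:}\quad -\nabla_2K(x,y)+\sum_kN_k^Tw_k\ge0,\tag{1}$$
$$\|w_k\|_{q_k^*}\le1,\qquad x\ge0,\qquad y\ge0;$$

**Dual (D):**
$$\text{Maximize}\quad G(x,y)=K(x,y)-x^T\nabla_1K(x,y)-\Psi(y)$$
$$\text{subject to:}\quad -\nabla_1K(x,y)-\sum_jM_j^Tz_j\le0,$$
$$\|z_j\|_{p_j^*}\le1,\qquad x\ge0,\qquad y\ge0.$$

Put $\tilde K(x,y)=-K(y,x)$. Changing the sign of $G$ and interchanging $x$ and $y$ turns (D) into a program $(\tilde{\mathrm P})$, which is (P) with $(\tilde K,\Psi,\Phi)$ in place of $(K,\Phi,\Psi)$. We call the pair *selfdual* if

- (P) and $(\tilde{\mathrm P})$ have the same objective function on $R^n_+\times R^n_+$, and
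- they admit the same pairs $(x,y)$ whenever the right side of (1) is replaced, in both programs, by the same vector $b$.

The auxiliary variables are not compared, so this asks less than the formal identity used in [2]. Varying $b$ prevents the constraints from agreeing merely because they are vacuous.

## 3. Independence of curved terms

We first restrict the terms to a line. Let $\nu_1,\dots,\nu_J$ be curved terms with exponents $p_1,\dots,p_J$, let $\Gamma$ be one of their cells, and fix $e\in\Gamma$. For $d\in\Gamma$ and a nonzero row $m$,
$$m^T(d+te)=(m^Te)(t-\tau),\qquad \tau=-m^Td/m^Te<0.$$
If $d$ avoids finitely many hyperplanes, only parallel rows give the same $\tau$. We call such a point $d$ *regular*. For regular $d$ and $t\ge0$,
$$u_j(t):=\nu_j(d+te)=h_j(t)^{1/p_j},\qquad h_j(t)=\sum_{\tau\in T}a_{j\tau}(t-\tau)^{p_j}.\tag{2}$$
Here $T$ is a finite set of negative numbers and $a_{j\tau}\ge0$. For each $j$, at least two of the $a_{j\tau}$ are positive. Using principal values, we extend $h_j$ to the open upper half-plane $\mathbb H$.

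**LEMMA 1.** *Let $h$ be one of the functions $h_j$, with exponent $p$. Then $h$ has a zero in $\mathbb H$ of multiplicity less than $p$. If $p$ is an even integer, the polynomial $h$ has no real zero. If $p$ is an odd integer, it has exactly one real zero, which is simple.*

*Proof.* If $p$ is odd, then $h'>0$ on the real axis. So $h$ has one simple real zero and $(p-1)/2\ge1$ zeros in $\mathbb H$.

Otherwise write $p=2k+\rho$, with $k$ an integer and $|\rho|<1$. Then $1\le k<p$. The function $h$ is continuous on the closure of $\mathbb H$, and for real $t$,
$$h(t)=\sum_{\tau<t}a_\tau|t-\tau|^p+e^{i\pi\rho}\sum_{\tau>t}a_\tau|t-\tau|^p.$$
These values are nonzero and lie in the sector between the arguments $0$ and $\pi\rho$. Along a long segment $[-R,R]$, the argument of $h$ therefore changes by $-\pi\rho$. Along the upper semicircle of radius $R$ it changes by $\pi p$, since $h(t)/t^p\to\sum a_\tau$. By the argument principle, $h$ has exactly $k$ zeros in $\mathbb H$, counted with multiplicity. ∎

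**THEOREM 1 (Independence).** *Let $\nu_1,\dots,\nu_J$ be curved terms, and let $\Omega$ be a nonempty open subset of one of their cells. Suppose that no two of them are proportional on $\Omega$. If $f_0,\dots,f_J$ are real polynomials and*
$$f_0+f_1\nu_1+\dots+f_J\nu_J=0\quad\text{on }\Omega,$$
*then every $f_j$ is zero.*

*Proof.* Suppose not. By analyticity the identity holds on the whole cell $\Gamma$. A nonzero analytic function on $\Gamma$ has a nowhere dense zero set. We can therefore choose a regular $d$ at which no nonzero $f_j$ vanishes, and such that
$$\nu_i(d)\nu_j(e)\ne\nu_j(d)\nu_i(e)\qquad(i\ne j).$$
Since $u_i(t)/u_j(t)\to\nu_i(e)/\nu_j(e)$ as $t\to\infty$, no two of $u_1,\dots,u_J$ are proportional.

Put $u_0=1$. The germs of $u_0,\dots,u_J$ at $t=0$ satisfy a nontrivial linear relation with polynomial coefficients. Among all such relations, complex coefficients being allowed, choose one with the fewest terms:
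$$\sum_{j\in S}\hat f_j(t)u_j(t)=0,\qquad \hat f_j\ne0.\tag{3}$$
Clearly $|S|\ge2$. We shall reach a contradiction by showing that $0\notin S$ and that the $u_j$ with $j\in S$ are proportional.

The $h_j$ can be continued along every path from $0$ in $\mathbb C\setminus T$. So can the $u_j$, after the path is slightly deformed to avoid zeros of the $h_j$. A *branch* will mean the simultaneous continuation of all these functions along one path. A path winding $\kappa_\tau$ times round each $\tau$ gives on $\mathbb H$ the branch
$$\sum_{\tau\in T}a_{j\tau}e^{2\pi i\kappa_\tau p_j}(t-\tau)^{p_j},\tag{4}$$
and all integer vectors $(\kappa_\tau)$ occur.

We use the following principle repeatedly.

$(*)$ *If, on some branch, continuation round a closed path multiplies each $u_j$ with $j\in S$ by a constant $\lambda_j$, then these constants are equal.*

Indeed, on returning to $0$ we obtain $\sum_{j\in S}\lambda_j\hat f_ju_j=0$. If the $\lambda_j$ were not all equal, subtracting a suitable multiple of (3) would give a shorter nontrivial relation.

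*Step 1: orders of vanishing.* Fix a branch and a point $\zeta\notin T$. Let $p_j\theta_j$ be the order of vanishing of $h_j$ at $\zeta$, and put $\theta_0=0$. A small circle round $\zeta$ multiplies $u_j$ by $e^{2\pi i\theta_j}$. Hence, by $(*)$,
$$\theta_i-\theta_j\in\mathbb Z\qquad(i,j\in S).\tag{5}$$
By Lemma 1, each $j\ge1$ has $0<\theta_j<1$ at some point. It follows that $0\notin S$.

Take any two indices in $S$ and call them $1$ and $2$. Let $\zeta_0\in\mathbb H$ be a point at which $0<\theta_1<1$ on the principal branch. By (5), $h_2(\zeta_0)=0$.

*Step 2: comparison of the exponents.* For $\tau\in T$ and $k\in\mathbb Z$, consider the branch (4) with $\kappa_\tau=k$ and all other entries zero. It replaces $h_j$ by
$$h_j(t)+a_{j\tau}\big(e^{2\pi ikp_j}-1\big)(t-\tau)^{p_j}.\tag{6}$$
If $h_1$ is unchanged, then (5) shows that the new $h_2$ also vanishes at $\zeta_0$. As the old one vanishes there too, we obtain
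$$a_{1\tau}\big(e^{2\pi ikp_1}-1\big)=0\ \Longrightarrow\ a_{2\tau}\big(e^{2\pi ikp_2}-1\big)=0.\tag{7}$$
In particular $kp_1\in\mathbb Z$ implies $kp_2\in\mathbb Z$. The two indices were arbitrary. So either all the $p_j$ with $j\in S$ are irrational, or all are rational with the same least denominator.

*Step 3: irrational exponents.* Choose $\tau$ with $a_{2\tau}>0$. By (7) with $k=1$, also $a_{1\tau}>0$. The functions
$$\chi_j(t)=\frac{h_j(t)}{a_{j\tau}(t-\tau)^{p_j}}\qquad(j=1,2)$$
are holomorphic on $\mathbb H$. They vanish at $\zeta_0$ but not identically.

Choose nonzero integers $k_l$ such that $\omega_l=1-e^{2\pi ik_lp_1}$ tends to $0$. Each $\omega_l$ is nonzero. By the open mapping theorem there are points $\zeta_l\to\zeta_0$, different from $\zeta_0$, with $\chi_1(\zeta_l)=\omega_l$ for large $l$. For large $l$, neither $\chi_1'$ nor $\chi_2'$ vanishes at $\zeta_l$.

With $k=k_l$, the function (6) equals
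$$a_{j\tau}(t-\tau)^{p_j}\big(\chi_j(t)-1+e^{2\pi ik_lp_j}\big).$$
For $j=1$ it has a simple zero at $\zeta_l$, so that $\theta_1=1/p_1$. By (5) it has a zero there for $j=2$ as well, and this zero is simple because $\chi_2'(\zeta_l)\ne0$. Thus $1/p_1-1/p_2$ is an integer, which gives $p_1=p_2$. Consequently $\chi_2(\zeta_l)=\omega_l=\chi_1(\zeta_l)$ for all large $l$. By the identity theorem $\chi_1=\chi_2$, so $u_1$ and $u_2$ are proportional.

*Step 4: rational exponents.* Write $p_j=r_j/s$ in lowest terms for $j\in S$. The pair $(h_1,h_2)$ now has finitely many branches. We show that the Wronskian
$$W=u_1u_2'-u_2u_1'=u_1u_2\left(\frac{h_2'}{p_2h_2}-\frac{h_1'}{p_1h_1}\right)\tag{8}$$
is bounded on every branch, near every point of the Riemann sphere.

Let $\zeta\in\mathbb C$, possibly in $T$, and put $\sigma=t-\zeta$. On any branch near $\zeta$,
$$h_j=\gamma_j(\sigma)+b_j\sigma^{p_j},$$
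where $\gamma_j$ is holomorphic at $0$ and $b_j$ is a constant. This is a nonzero convergent series in $\sigma^{1/s}$. Let its order in $\sigma$ be $p_j\theta_j$, so that $r_j\theta_j$ is a nonnegative integer.

Going $s$ times round $\zeta$ multiplies $u_j$ by $e^{2\pi is\theta_j}$ for each $j\in S$. By $(*)$, the number $s(\theta_1-\theta_2)$ is an integer. So is $r_1r_2(\theta_1-\theta_2)$, and $s$ is prime to $r_1r_2$. Therefore $\theta_1-\theta_2\in\mathbb Z$. It follows that either $\theta_1+\theta_2\ge1$ or $\theta_1=\theta_2<1$.

In the first case boundedness follows from the estimate
$$W=O\big(|\sigma|^{\theta_1+\theta_2-1}\big),\tag{9}$$
which is immediate from (8).

In the second case call the common value $\theta$. The order $\mu_j=p_j\theta$ of $h_j$ is less than $p_j$, so it is the order of $\gamma_j$. Hence
$$h_j=\sigma^{\mu_j}\big(\eta_j(\sigma)+b_j\sigma^{p_j-\mu_j}\big),$$
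with $\eta_j$ holomorphic and $\eta_j(0)\ne0$. Since $p_j-\mu_j-1=p_j(1-\theta)-1>-\theta$,
$$\frac{h_j'}{p_jh_j}=\frac{\theta}{\sigma}+O\big(|\sigma|^{-\theta}\big).$$
The leading terms cancel in (8), and we obtain
$$W=O\big(|\sigma|^{\theta}\big).\tag{10}$$

Near infinity put $\sigma=1/t$. On each branch $h_j=t^{p_j}\gamma_j(\sigma)$ with $\gamma_j$ holomorphic at $0$, and $u_j=t\,v_j(\sigma)$ with $v_j=\gamma_j^{1/p_j}$. Let $p_j\theta_j$ be the order of $\gamma_j$. One turn round $\sigma=0$ multiplies $u_j$ by $e^{2\pi i\theta_j}$, so again $\theta_1-\theta_2\in\mathbb Z$. Moreover
$$W(t)=-(v_1v_2'-v_2v_1')(\sigma).$$
The preceding estimates apply to $v_1$ and $v_2$, with $b_j=0$. Thus $W$ is bounded near infinity too.

By (8), $W^{r_1r_2}$ is a rational expression in $h_1,h_2,h_1',h_2'$, and so has finitely many branches. Their elementary symmetric functions are single valued and bounded, hence constant by Liouville's theorem. Therefore $W^{r_1r_2}$ is constant.

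At $\zeta_0$ on the principal branch we have $0<\theta_1<1$, and either $\theta_2=\theta_1$ or $\theta_1+\theta_2>1$. By (10) or (9), $W$ tends to $0$ there. Hence $W=0$ identically, and $u_1$ and $u_2$ are proportional. This is the required contradiction. ∎

It remains to determine when two curved terms can be proportional on an open set.

**THEOREM 2 (Coincidence).** *Suppose that the curved terms $\|Mx\|_p$ and $\|Nx\|_q$ agree on a nonempty open set. Then either $p=q$, or $p$ and $q$ are both even integers. Unless $p=q$ is an odd integer, the two terms agree on all of $R^n$.*

*Proof.* The terms agree on a cell. Restricting them as in (2), we have $u_1=u_2$, with $p_1=p$ and $p_2=q$.

Suppose first that $p$ and $q$ are integers. Then $h_1^q=h_2^p$ as polynomials. If $p$ is odd, $h_1$ has a simple real zero by Lemma 1. This is also a zero of $h_2$, so $q$ is odd and the zero is simple for $h_2$. Comparing multiplicities gives $p=q$. The same holds if $q$ is odd. If both are even, then $\|Mx\|_p^{pq}$ and $\|Nx\|_q^{pq}$ are polynomials that agree on an open set, and hence everywhere.

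Now suppose that $p$ is not an integer, and let $\tau_0$ be the largest $\tau$ with $a_{1\tau}>0$. If $q$ is not an integer either, we may assume by symmetry that $a_{2\tau}=0$ for $\tau>\tau_0$. Both $h_j$ are then analytic on $(\tau_0,\infty)$. There $h_2=u_1^q$, and $u_1(\tau_0)>0$. As $\sigma=t-\tau_0$ decreases to $0$,
$$u_1=\gamma(\sigma)+\alpha\sigma^p+o(\sigma^p),$$
with $\gamma$ analytic at $0$ and $\alpha>0$. The function $u_2$ is either analytic at $\tau_0$ or has an expansion of the same kind with the nonintegral exponent $q$. A nonzero analytic function vanishes to integral order. Hence the second alternative holds and $q=p$.

Thus $h_1=h_2$. The functions $(t-\tau)^p$ are linearly independent, because in a nontrivial combination the singularity at the largest $\tau$ present cannot cancel. So $a_{1\tau}=a_{2\tau}$ for every $\tau$.

Each $\tau$ corresponds to one direction $m$ of rows. The rows of $M$ in this direction contribute $A|m^Tx|^p$ to $\|Mx\|_p^p$, for some $A\ge0$, and $a_{1\tau}=A|m^Te|^p$. The same description holds for $N$. The contributions are therefore equal for every $x$. ∎

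Given two families of curved terms and a cell $\Gamma$ of their union, sort all the terms into classes of terms proportional on $\Gamma$. We say that the families *balance on* $\Gamma$ if, within each class, the members of the first family and those of the second have the same sum on $\Gamma$.

**COROLLARY 1.** *Take two finite families of curved terms, no two members of the same family being proportional on $R^n$. Suppose that the difference of their sums is linear on a nonempty open subset of a cell $\Gamma$. Then the families balance on $\Gamma$. Moreover, the terms that are not odd are the same functions on $R^n$ in both families.*

*Proof.* On $\Gamma$, the difference is a linear combination of one representative from each class. By Theorem 1 all its coefficients vanish, which is the first assertion.

By Theorem 2, a class containing a term that is not odd consists of such terms only, and they are proportional on $R^n$. It therefore has at most one member from each family. By balance it has one from each, and these are equal. ∎

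## 4. Selfduality

**LEMMA 2.** (a) *If* (P) *and* $(\tilde{\mathrm P})$ *have the same objective function, then $\Phi-\Psi$ is linear on $R^n_+$.*

(b) *The pair is selfdual if and only if there is $c\in R^n$ such that, for all $x,y\ge0$,*
$$\Phi(x)-\Psi(x)=c^Tx,\tag{11}$$
$$K(x,y)+K(y,x)=-c^T(x+y).\tag{12}$$

*Proof.* Equating the objective functions at $y=0$ gives
$$\Phi(x)-\Psi(x)=-K(x,0)-K(0,x).$$
The left side is positively homogeneous and the right side is differentiable at $0$. Replacing $x$ by $\varepsilon x$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ proves (a).

For (b) we may now assume (11). Let
$$Z_\Psi=\Big\{\sum_kN_k^Tw_k-v:\ \|w_k\|_{q_k^*}\le1,\ v\ge0\Big\},$$
and define $Z_\Phi$ likewise. The set $Z_\Psi$ is closed and convex. Its support function is $\Psi$ on $R^n_+$ and $+\infty$ elsewhere. Hence (11) gives $Z_\Phi=Z_\Psi+c$.

With right side $b$, program (P) admits $(x,y)\ge0$ exactly when $b+\nabla_2K(x,y)\in Z_\Psi$. Program $(\tilde{\mathrm P})$ admits it exactly when $b+\nabla_2\tilde K(x,y)\in Z_\Psi+c$. Comparing support functions, we see that these conditions agree for all $b$ and all $x,y\ge0$ if and only if
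$$\nabla_2\tilde K=\nabla_2K+c\quad\text{on }R^n_+\times R^n_+.\tag{13}$$
Given (11) and (13), equality of the objective functions reads $\tilde K=K+c^T(x+y)$, which is (12). Conversely, (12) implies (13). ∎

**THEOREM 3 (Selfduality).** *The pair* (P), (D) *is selfdual if and only if, for some $c\in R^n$,*

(i) $K(x,y)+K(y,x)=-c^T(x+y)$ *for $x,y\ge0$,*

(ii) $\Phi_0(x)-\Psi_0(x)=c^Tx$ *for $x\ge0$,*

(iii) *the curved terms that are not odd are the same functions in $\Phi$ and in $\Psi$, and*

(iv) *the odd terms of $\Phi$ and of $\Psi$ balance on every cell that meets $R^n_+$.*

*Proof.* Suppose that (11) holds. A cell that meets $R^n_+$ contains a nonempty open subset of $R^n_+$ on which $\Phi_0$ and $\Psi_0$ are linear. Corollary 1 therefore gives (iii) and (iv). The classes containing odd terms contain no others, by Theorem 2.

The cells cover a dense subset of $R^n_+$. So (iii) and (iv) imply, by continuity, that $\Phi-\Phi_0=\Psi-\Psi_0$ on $R^n_+$. In their presence, (11) is equivalent to (ii). The result now follows from Lemma 2. ∎

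Odd exponents must be treated separately, as the next result shows. Its construction uses the B-splines of Curry and Schoenberg [3].

**THEOREM 4 (Odd exponents).** *For every odd integer $p\ge3$ and every $n\ge2$, there are four curved terms with exponent $p$, no two proportional on $R^n_+$, such that*
$$\nu_{00}+\nu_{11}=\nu_{10}+\nu_{01}\quad\text{on }R^n.$$
*Thus every skew symmetric kernel gives a selfdual pair with $\Phi=\nu_{00}+\nu_{11}$ and $\Psi=\nu_{10}+\nu_{01}$, although the two programs have no term in common.*

*Proof.* Take $0<\tau_1<\dots<\tau_{2p+4}$. Let $I_1$ consist of the first $p+2$ indices and $I_2$ of the rest. For $l=1,2$ and $i\in I_l$ put
$$\delta_i=\prod_{k\in I_l,\ k\ne i}(\tau_i-\tau_k)^{-1},\qquad g_l(x)=\sum_{i\in I_l}\delta_i|x_1-\tau_ix_2|^p.$$
Without the absolute values, this sum is a divided difference of order $p+1$ of a polynomial of degree at most $p$, and so is zero. Hence $g_l(x)=0$ unless $x_2\ne0$ and $x_1/x_2$ lies strictly between the extreme $\tau_i$ of $I_l$. In particular $g_1g_2=0$ everywhere.

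Neither function vanishes throughout $R^n_+$. Since $p$ is odd,
$$g_1(x)=2\delta_1(x_1-\tau_1)^p\qquad\text{when }x_2=1,\ \tau_1<x_1<\tau_2,$$
and similarly for $g_2$.

Choose $A>\max|\delta_i|$ and define
$$\nu_{\alpha\beta}(x)=\Big(A\sum_{i=1}^{2p+4}|x_1-\tau_ix_2|^p+\alpha g_1(x)+\beta g_2(x)\Big)^{1/p},\qquad\alpha,\beta\in\{0,1\}.$$
Each $|x_1-\tau_ix_2|^p$ has a positive total coefficient, so these are curved terms. The identity holds wherever $g_1=0$ and wherever $g_2=0$, and hence everywhere. The four terms are distinct on $R^n_+$ but have the same positive value at $(1,0,\dots,0)$. So no two are proportional there. ∎

The selfduality theorem of [2] also asserts that the common optimal value is zero. This conclusion is likewise lost when $\Phi$ and $\Psi$ differ, so the obstruction does not depend on our definition of selfduality.

**THEOREM 5 (Optimal value).** *Suppose that $\Phi(a)\ne\Psi(a)$ for some $a\ge0$. For large $\rho$, the skew symmetric convex-concave kernel*
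$$K(x,y)=\rho\|x-a\|_2^2-\rho\|y-a\|_2^2$$
*gives programs* (P) *and* (D) *that have optimal solutions with a common nonzero value.*

*Proof.* Put $L(x,y)=K(x,y)+\Phi(x)-\Psi(y)$. If $(x,y)$ is feasible for (P) and $v\ge0$, then concavity, (1) and Hölder's inequality give
$$K(x,v)\le K(x,y)-y^T\nabla_2K(x,y)+\Psi(v).$$
That is, $F(x,y)\ge L(x,v)$. Similarly $G(x,y)\le L(v,y)$ when $(x,y)$ is feasible for (D). Hence every feasible value of $F$ is at least every feasible value of $G$.

Let $x_\rho$ and $y_\rho$ minimize $\Phi+\rho\|\cdot-a\|_2^2$ and $\Psi+\rho\|\cdot-a\|_2^2$ on $R^n_+$. The optimality condition for $y_\rho$ provides $\xi=\sum_k N_k^Tw_k$, with $\|w_k\|_{q_k^*}\le1$, such that
$$\xi\ge\nabla_2K(x_\rho,y_\rho),\qquad y_\rho^T\nabla_2K(x_\rho,y_\rho)=y_\rho^T\xi=\Psi(y_\rho).$$
So $(x_\rho,y_\rho)$ is feasible for (P), with $F=L(x_\rho,y_\rho)$. In the same way it is feasible for (D), with $G=L(x_\rho,y_\rho)$. It is therefore optimal for both. The common value is the difference of the two minima, which tends to $\Phi(a)-\Psi(a)$ as $\rho\to\infty$. ∎

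## 5. Special cases

(i) Let $\Phi(x)=(x^TBx)^{1/2}$ and $\Psi(y)=(y^TCy)^{1/2}$, with $B$ and $C$ positive semidefinite, as in [2, Section 2]. If either matrix has rank at least two, Theorem 3 shows that the pair is selfdual if and only if $K$ is skew symmetric and $B=C$. The hypotheses of [2, Theorem 3] are thus necessary in this case.

If $B=\beta\beta^T$ and $C=\gamma\gamma^T$, condition (ii) requires $|\beta^Tx|-|\gamma^Tx|$ to be linear on $R^n_+$. This happens exactly when $B=C$ or when neither $\beta$ nor $\gamma$ has entries of both signs. Otherwise one term has a kink inside the orthant which the other does not cancel.

(ii) Let $\Phi(x)=\|Mx\|_p$ and $\Psi(y)=\|Ny\|_q$, where $1<p,q<\infty$ and at least one matrix has rank at least two. By Theorem 3, the pair is selfdual if and only if $K$ is skew symmetric and $\|Mx\|_p=\|Nx\|_q$ on $R^n_+$. By Theorem 2, this requires that $p=q$ or that both exponents be even integers.

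All these exponents do occur for $n\ge2$. For $p=q$ take $M=N$. For even exponents use Hilbert's identity, which states that $(x^Tx)^k$ is a finite sum of $2k$-th powers of real linear forms for every positive integer $k$; see [12]. It allows both terms to equal $\|x\|_2$.

(iii) The $L_p$ pair of [2, Section 6(ii)] is case (ii) with $q=p^*$ and the differentiable kernel $K(x,y)-x^Th(y)-y^Tl(x)$. The matrices and norm bounds in its constraints are misplaced as printed, and (P) and (D) give the arrangement for which weak duality holds. Its objective functions are those of (P) and (D).

Let $1<p<\infty$ and $p\ne2$, and let $M$ or $N$ have rank at least two. The conjugate exponents are then neither equal nor both even. By Corollary 1 and Theorem 2, $\|Mx\|_p-\|Nx\|_{p^*}$ is not linear on any nonempty open set. Lemma 2(a) now shows that, *for every differentiable kernel, the primal and the recast dual have different objective functions*. So the pair is not selfdual, however its constraints are read. By Theorem 5, the corrected pair also has a nonzero optimal value for some skew symmetric kernel.

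The restriction $1<p<\infty$ is needed, since $|s|+|t|=\max(|s+t|,|s-t|)$ yields selfdual pairs of rank two with $p=1$ and $q=\infty$.

## 6. Certain extensions

Since Section 3 does not involve the orthant, it has consequences beyond programming.

(i) *Minkowski sums.* The term $\|Mx\|_p$ is the support function of $M^T\mathbb B_{p^*}$, where $\mathbb B_{p^*}$ is the unit ball of the conjugate norm. Consider a convex set
$$Q=Q_0+M_1^T\mathbb B_{p_1^*}+\dots+M_J^T\mathbb B_{p_J^*}.$$
Assume that $Q_0$ is a polytope, that each $p_j\in(1,\infty)$ is not an odd integer, and that the other summands have dimension at least two and are pairwise nonhomothetic.

*Among representations of this kind, the nonpolyhedral summands are determined, up to order, by the support function of $Q$ on any nonempty open set of directions.* To see this, shrink the open set until it lies in a cell and the support functions of the polytopes are linear on it, and apply Corollary 1. In particular, $Q$ has only one such representation. By Theorem 4, uniqueness fails for every odd exponent $p\ge3$. The exceptional exponents are thus the odd ones, whereas for the representing measure of a single $L_p$ norm they are the even ones [11].

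(ii) *Infinitely many rows.* It is essential that the matrices be finite. If sums over rows are replaced by integrals, the Euclidean norm is an $L_p$ norm for every $p$, and [5] supplies non-Euclidean norms that are simultaneously $L_p$ and $L_q$ norms with $p<2<q$. Theorem 2 then fails.
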